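\documentclass[a4paper,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}

\title[Global stabilization by sequential action control]{Global Stabilization of Semilinear Parabolic Systems in Prescribed Time by Sequential Action Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sequential action control (SAC) obtains each control value from one forward and one adjoint solve, without solving an optimal control problem. We prove that SAC with a terminal cost and a state-dependent horizon steers every $L^2$ initial state of a reaction-diffusion system exactly to zero, or to a given bounded continuous trajectory, within any prescribed time. The system is posed on a bounded domain of any dimension, with Dirichlet conditions and constant positive diffusivities. The full state is measured, and all components are controlled on an arbitrary open subset. The nonlinearity has a bounded second derivative and a first derivative of order $o(\log^{3/2}|y|)$, so uncontrolled solutions may blow up. The feedback is continuous, robust to additive disturbances, and stationary for autonomous problems. Stabilization in prescribed time also holds for piecewise constant actions with state-dependent durations. An example with two components in dimension at least two shows that the exponent $3/2$ cannot be increased.
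\end{abstract}

\maketitle

\section{Introduction}

A controller that runs in real time can afford only a few PDE solves per step. It is therefore natural to ask how much stabilizing power is lost if each step is restricted to one simulation and one adjoint computation. We study this question for the system
\begin{equation}\label{eq:sys}
 y_t=D\Delta y+g(t,x,y)+\chi_\omega u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,\qquad y(t_0)=y_0.
\end{equation}
The state and the control take values in $\RR^N$, the matrix $D$ is positive and diagonal, and $\omega$ is an arbitrarily small open subset of $\Omega\subset\RR^d$. We wish to stabilize the origin, or a given trajectory, from all initial states.

Sequential action control (SAC) is a method of this kind. It was proposed for ordinary differential equations by Ansari and Murphey \cite{AM}, see also \cite{TM}, and it is related to instantaneous control \cite{CHK}. Brodskyi, Hante and Seidel \cite{BHS} transferred it to Hilbert spaces, with nonlinear path following as their stated goal. Their stability theorem is local and concerns a linear one-dimensional heat equation with $\omega=\Omega$. For control on a subdomain they give numerical evidence.

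Other feedback designs give the following. The linear heat equation can be stabilized in finite time by time-periodic feedback. This was shown by Coron and Nguyen \cite{CN} for boundary control with $d=1$, and by Xiang \cite{X} for all $d$, on bounded sets of initial states. Xiang, Xiao and Zhang \cite{XXZ} obtain the decay $e^{C\sqrt\lambda}e^{-\lambda t}$ for linear non-self-adjoint equations from a Riccati equation. For semilinear equations, stabilization to trajectories is known locally for a given $\omega$ \cite{PR}, and semiglobally or globally if the actuators may be placed suitably \cite{R,AKR}.

For a given $\omega$ and equations that blow up, the reference result uses open-loop controls. Fern\'andez-Cara and Zuazua \cite{FCZ} proved null controllability of scalar equations for $g=o(|y|\log^{3/2}|y|)$ by a fixed point argument, see also \cite{Ba}. They also showed that it can fail for logarithmic exponents above $2$. Open-loop results between these exponents are available for classes of scalar nonlinearities \cite{LB,P1,P2}.

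Our contribution is to show that SAC reaches the exponent of \cite{FCZ} in closed loop, and for systems. Suppose that $g_y=o(\log^{3/2}|y|)$ and that $g_{yy}$ is bounded. For every $T_*>0$ we select the horizon and the two parameters of SAC as functions of the state so that all solutions vanish after time $T_*$, however large $y_0$ is (Theorem~\ref{thm:main}). The feedback is continuous, it does not depend on $t$ unless $g$ does, and it tolerates additive disturbances. Path following (Corollary~\ref{cor:path}) and piecewise constant actions (Theorem~\ref{thm:sampled}) are covered as well. We are not aware of an earlier feedback law of any type that globally stabilizes this class of equations from an arbitrary $\omega$. Unlike the heat equation example in \cite{BHS}, we use a terminal cost and no running cost.

The mechanism is that the \emph{predicted} terminal state obeys the energy balance of the uncontrolled equation, with the mode insertion gradient of SAC as the only additional term. If the prediction oscillates strongly, diffusion decreases the cost. If it does not, the adjoint state cannot be small on $\omega$ at the present time, and the action decreases the cost.

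Several of our tools come from elsewhere. The observation estimate at a single time adapts the frequency function method of \cite{EFV,PW,PWZ}, in the commutator form of \cite{Ph,BP}. We prove it in full because we need unequal diffusivities and unbounded potentials. Defining a Lyapunov function implicitly goes back to Korobov \cite{K}, see also \cite{PEP}. Giving high frequencies an exponentially small weight is in the spirit of \cite{X}.

Section~\ref{sec:frame} sets up SAC for \eqref{eq:sys} and provides the estimates for one stage. Section~\ref{sec:feedback} contains the stabilization results. In Section~\ref{sec:sharp} we show that, for $d\ge2$ and $N=2$, the exponent $3/2$ cannot be increased. Section~\ref{sec:conclusion} concludes.

\section{A framework for SAC with terminal costs}\label{sec:frame}

Let $\Omega\subset\RR^d$ be a bounded connected open set of class $C^2$ with outer normal $\nu$, and let $\omega\subset\Omega$ be open and nonempty. After a scaling of time, $D=\operatorname{diag}(D_1,\dots,D_N)$ with $0<b\le D_i\le1$. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and the norm of $H=L^2(\Omega;\RR^N)$, and $\|\cdot\|_E$ for the $L^2$ norm on $E\cap\Omega$. Further, $A=D\Delta$ with Dirichlet conditions, and $\cE(v)=\sum_iD_i\|\nabla v_i\|^2$. The argument $x$ of $g$ is usually omitted.

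\begin{Assumption}\label{ass}
The function $g\colon[0,\infty)\times\Omega\times\RR^N\to\RR^N$ is of class $C^2$ in $y$, the functions $g$ and $g_y$ are continuous, $g_{yy}$ is bounded, and $g(t,x,0)=0$. For every $\delta>0$ there is $C_\delta$ such that
\[
 |g_y(t,x,y)|\le C_\delta+\delta\log^{3/2}(1+|y|)\qquad\text{for all }(t,x,y).
\]
\end{Assumption}

This assumption is in force in Sections~\ref{sec:frame} and~\ref{sec:feedback}. An example is $g(y)=y\log^q(e+|y|^2)$ with $1<q<3/2$, for which uncontrolled solutions can blow up.

We recall the local theory of
\begin{equation}\label{eq:forced}
 \dot y=Ay+g(t,y)+F,\qquad y(t_0)=y_0\in H.
\end{equation}
On bounded time intervals, the solution space $C(H)\cap L^2(H^1_0)$ embeds into $L^{2+4/d}_{t,x}$. Since $|g_y|\le C(1+|y|^{1/d})$, the map $y\mapsto g(\cdot,y)$ is $C^1$ from $L^{2+4/d}_{t,x}$ to $L^2_{t,x}$. By H\"older's inequality, its Lipschitz constant on bounded sets tends to zero with the length of the interval. The contraction principle and the implicit function theorem thus give a unique maximal solution. It continues as long as $\|y\|$ stays bounded, and it is a $C^1$ function of $(y_0,F)\in H\times L^1(H)$. If $F\in L^2(H)$, then for $t>t_0$ it lies in $H^1_{\rm loc}(H)\cap L^2_{\rm loc}(H^2)\cap C(H_0^1)$, with continuous dependence on the data. Local existence and uniqueness persist if $F=F(t,y)$ is continuous and locally Lipschitz in $y\in H$.

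\subsection{The SAC principle}

Given the state $y$ at time $t$, a horizon $T>0$, and parameters $\alpha_d<0$ and $R>0$, one stage of SAC proceeds as follows.
\begin{enumerate}
\item Compute the prediction $\hat y$, that is, the uncontrolled solution on $[t,t+T]$ with $\hat y(t)=y$. Put $z=\hat y(t+T)$. The stage cost is $J_1=\frac12\|z\|^2$.
\item Solve the adjoint equation
\begin{equation}\label{eq:adjoint}
 -\partial_s\hat p=A\hat p+g_y(s,\hat y(s))^\top\hat p,\qquad\hat p(t+T)=z,
\end{equation}
and put $p=\hat p(t)$. Inserting the control value $v$ on $[t,t+\lambda]$ changes the cost at the rate $\frac{dJ_1}{d\lambda^+}=\la p,\chi_\omega v\ra$, which is the mode insertion gradient.
\item Apply at once the minimizer of $\frac12(\la p,\chi_\omega v\ra-\alpha_d)^2+\frac R2\|v\|^2$, which is
\begin{equation}\label{eq:action}
 u=\frac{\alpha_d\,\chi_\omega p}{R+\|p\|_\omega^2}.
\end{equation}
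\end{enumerate}
This is the action of \cite[Theorem~2.1]{BHS} for the reference control zero. Our first lemma describes the stage cost as the horizon moves. Derivatives along controlled trajectories are understood as right derivatives.

\begin{lemma}\label{lem:identity}
Let $y$ solve \eqref{eq:forced} with $F\in C(H)$, let $T$ be fixed, and suppose that the prediction from $(t,y(t))$ exists on $[t,t+T]$. Then
\begin{equation}\label{eq:identity}
 \frac{d}{dt}\,\frac12\|z\|^2=-\cE(z)+\la g(t+T,z),z\ra+\la p,F(t)\ra.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y(t,s)$ be the value at time $s>t$ of the solution with forcing $F\chi_{[t_0,t]}$, and let $j=\frac12\|Y\|^2$. Then $z=Y(t,t+T)$. The derivative $\partial_sj=-\cE(Y)+\la g(s,Y),Y\ra$ is jointly continuous. Replacing $t$ by $t+\tau$ changes the forcing by $O(\tau)$ in $L^1(H)$. Differentiable dependence and duality give
\[
 j(t+\tau,t+T)-j(t,t+T)=\int_t^{t+\tau}\la\hat p(s),F(s)\ra\,ds+o(\tau).
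\]
Adding the two contributions yields \eqref{eq:identity}.
\end{proof}

\subsection{Observation of the adjoint at a single time}

From now on $T=1/\ell$ with $\ell\ge1$. The prediction and the time-reversed adjoint will solve linear systems of the form
\begin{equation}\label{eq:lin}
 w_s=Aw+a(s,x)w\quad\text{on }(0,T),\qquad|a(s,x)|\le M(s),\qquad\int_0^TM^2\,ds\le\ell^2,
\end{equation}
with a matrix potential $a$. In particular $\int_0^TM\,ds\le\sqrt\ell$. Testing with $w$ and with $w_s$ gives
\begin{equation}\label{eq:energy}
 \|w(s)\|\le e^{\sqrt\ell}\|w(0)\|,\qquad\frac d{ds}\cE(w)+\|w_s\|^2\le M^2\|w\|^2.
\end{equation}
The first test also bounds $\int_0^T\cE(w)\,ds$, and hence bounds $\cE(w)$ at some time before $T/2$. Therefore
\begin{equation}\label{eq:smooth}
 \sup_{T/2\le s\le T}\cE(w(s))+\int_{T/2}^T\|w_s\|^2\,ds\le e^{C\ell}\|w(0)\|^2.
\end{equation}
Let $G_s$ be the heat kernel of $\RR^d$ and $c=b^{-d/2}$. Then $|e^{sA}v|\le c\,G_s*|v|$, and iterating Duhamel's formula gives $|w(s)|\le ce^{c\sqrt\ell}G_s*|w(0)|$. Thus, for $\ell$ large,
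\begin{equation}\label{eq:sup}
 \|w(s)\|_{L^\infty}\le e^\ell\min\{s^{-d/4}\|w(0)\|,\ \|w(0)\|_{L^\infty}\}.
\end{equation}
The next lemma is the classical estimate for the Dirichlet quotient, cf.~\cite{BT}.

\begin{lemma}\label{lem:freq}
Let $w$ solve \eqref{eq:lin} with $w(0)\ne0$. Then $w(s)\ne0$ for all $s$. The quotient $\cN=\cE(w)/\|w\|^2$, possibly infinite at $s=0$, satisfies $\cN(s_2)\le\cN(s_1)+\ell^2/2$ for $s_1\le s_2$, and
\begin{equation}\label{eq:freq}
 \frac{\cN(T)}\ell-\frac32\ell\ \le\ \log\frac{\|w(0)\|}{\|w(T)\|}\ \le\ \frac{\cN(0)}\ell+\frac32\ell.
\end{equation}
\end{lemma}

\begin{proof}
As long as $w\ne0$, the function $Aw+\cN w$ is orthogonal to $w$. Hence
\[
 \tfrac12\cN'\|w\|^2=-\|Aw+\cN w\|^2-\la Aw+\cN w,aw\ra\le\tfrac14M^2\|w\|^2,
 \qquad|(\log\|w\|)'+\cN|\le M.
\]
Integration gives the bound on $\cN$, shows that $w$ cannot reach zero, and yields \eqref{eq:freq}.
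\end{proof}

\begin{proposition}\label{prop:obs}
There is $\kappa\ge3$, depending only on $\Omega$, $\omega$ and $b$, such that for all $\ell\ge1$ every solution of \eqref{eq:lin} with $w(0)\in H_0^1$ and $\cE(w(0))\le\ell^2\|w(0)\|^2$ satisfies
\[
 \|w(T)\|_\omega\ge e^{-(\kappa-2)\ell}\|w(0)\|.
\]
\end{proposition}

\begin{proof}
We normalize $\|w(0)\|=e^{-\ell}$. By \eqref{eq:energy} and Lemma~\ref{lem:freq},
\begin{equation}\label{eq:normal}
 \|w(s)\|\le1,\qquad\|\nabla w(s)\|\le C\ell,\qquad\|w(T)\|\ge e^{-4\ell}.
\end{equation}
Call a ball $B_r(x_0)$ \emph{good} if $x_0\in\Omega$ and $(x-x_0)\cdot\nu(x)\ge0$ on $\partial\Omega\cap B_{4r}(x_0)$. We claim that for each good ball and all $\rho,k>0$ there is $k'$, independent of $\ell$, $a$ and $w$, such that
\begin{equation}\label{eq:claim}
 \|w(T)\|_{B_r(x_0)}\ge e^{-k\ell}\quad\Longrightarrow\quad\|w(T)\|_{B_\rho(x_0)}\ge e^{-k'\ell}.
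\end{equation}
To prove this, take $x_0=0$ and put
\[
 \Gamma_0=\frac1\ell\min\Big\{1,\frac{r^2}{4k+6}\Big\},\qquad\Gamma(s)=T-s+h,\qquad0<h\le\frac{\Gamma_0}2.
\]
We consider only the times $s\le T$ with $\Gamma(s)\le\Gamma_0$. All constants are independent of $h$ and $\ell$.

\emph{Step 1: a lower bound at earlier times.} The function $\xi=-\operatorname{dist}(x,B_r)^2/(2\Gamma)$ satisfies $\xi_s+\frac12|\nabla\xi|^2\le0$. Since $D_i\le1$, it follows that $\frac d{ds}\int|w|^2e^\xi\le2M\int|w|^2e^\xi$. Integrating from $s$ to $T$, we find
\[
 e^{-2k\ell}\le e^{2\ell}\big(\|w(s)\|_{B_{2r}}^2+e^{-r^2/(2\Gamma)}\big).
\]
As $e^{-r^2/(2\Gamma)}\le e^{-(2k+3)\ell}$, this gives $\|w(s)\|_{B_{2r}}^2\ge e^{-r^2/(2\Gamma)}$.

\emph{Step 2: a weighted quotient.} Choose $\chi\in C_c^\infty(B_{4r};[0,1])$ with $\chi=1$ on $B_{3r}$, and set $v=e^{-|x|^2/(8\Gamma)}\chi w$. By Step~1,
\begin{equation}\label{eq:vlow}
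 e^{-3r^2/(4\Gamma)}\le\|v\|\le1.
\end{equation}
A direct computation gives $v_s=-Sv+Zv+f$, where
\[
 (Sv)_i=-D_i\Delta v_i+\frac{(2-D_i)|x|^2}{16\Gamma^2}v_i,\qquad
 (Zv)_i=\frac{D_i}{2\Gamma}\Big(x\cdot\nabla+\frac d2\Big)v_i,
\]
and $f$ consists of $av$ and the terms with derivatives of $\chi$. By \eqref{eq:normal} and \eqref{eq:vlow},
\[
 \|f\|\le M\|v\|+C\ell e^{-9r^2/(8\Gamma)}\le(M+C\ell)\|v\|.
\]
We have $\la Zv,v\ra=0$. Moreover, for scalar $\varphi\in H^2\cap H^1_0$,
\begin{align*}
 \la-\Delta\varphi,(x\cdot\nabla+\tfrac d2)\varphi\ra&=\|\nabla\varphi\|^2-\tfrac12\int_{\partial\Omega}(x\cdot\nu)|\partial_\nu\varphi|^2,\\
 \la|x|^2\varphi,(x\cdot\nabla+\tfrac d2)\varphi\ra&=-\||x|\varphi\|^2.
\end{align*}
For $\varphi=v_i$ the boundary integral is nonnegative, because the ball is good. Thus
\begin{align*}
 \la S'v,v\ra+2\la Sv,Zv\ra
 &\le\sum_i\Big(\frac{D_i}\Gamma\,D_i\|\nabla v_i\|^2+\frac{2-D_i}\Gamma\,\frac{2-D_i}{16\Gamma^2}\||x|v_i\|^2\Big)\\
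 &\le\frac{2-b}\Gamma\la Sv,v\ra.
\end{align*}
The quotient $n=\la Sv,v\ra/\|v\|^2\ge0$ satisfies
\[
 n'\|v\|^2=\la S'v,v\ra+2\la Sv,Zv\ra-2\|Sv-nv\|^2+2\la Sv-nv,f\ra.
\]
Consequently
\begin{equation}\label{eq:n}
 (\Gamma^{2-b}n)'\le\tfrac12\Gamma_0^{2-b}(M+C\ell)^2,\qquad(\log\|v\|)'\le-n+M+C\ell.
\end{equation}

\emph{Step 3: concentration at time $T$.} Integrate the second inequality in \eqref{eq:n} over the interval where $\Gamma_0/2\le\Gamma\le\Gamma_0$. By \eqref{eq:vlow}, the integral of $n$ over this interval is at most $C\ell$. Hence $n\le C\ell^2$ at one of its points. The first inequality then gives $h^{2-b}n(T)\le C\Gamma_0^{2-b}\ell^2$, and so
\[
 \||x|v(T)\|^2\le16h^2n(T)\|v(T)\|^2\le C_1(h\ell)^b\|v(T)\|^2.
\]
Take $h\ell$ to be a constant so small that $h\le\Gamma_0/2$ and $C_1(h\ell)^b\le\rho^2/2$. Then
\[
 \|w(T)\|_{B_\rho}^2\ge\|v(T)\|_{B_\rho}^2\ge\tfrac12\|v(T)\|^2\ge\tfrac12e^{-3r^2/(2h)},
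\]
which proves \eqref{eq:claim}.

\emph{Step 4: a chain of balls.} Let $\bar x\in\partial\Omega$ and $x_0=\bar x-\frac r2\nu(\bar x)$. On $\partial\Omega\cap B_{4r}(x_0)$ we have $(x-x_0)\cdot\nu(x)=r/2+O(r^2)$, so $B_r(x_0)$ is good for small $r$. Small interior balls are good as well. Thus finitely many good balls cover $\overline\Omega$, and by \eqref{eq:normal} one of them satisfies the hypothesis of \eqref{eq:claim} with a fixed $k$.

Join its center $x_0$ to $\omega$ by a path in $\Omega$. Choose $\rho>0$ and points $x_1,\dots,x_m$ on the path such that $|x_{i+1}-x_i|\le\rho$, $B_{8\rho}(x_i)\subset\Omega$ and $B_\rho(x_m)\subset\omega$. Each $B_{2\rho}(x_{i+1})$ is good and contains $B_\rho(x_i)$. Applying \eqref{eq:claim} $m+1$ times gives $\|w(T)\|_\omega\ge e^{-C\ell}$.
\end{proof}

\subsection{The prediction step}

We fix $\kappa$ from Proposition~\ref{prop:obs}, a number $\theta\in(0,1)$, and
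\[
 \eta=\frac{\theta}{6\kappa+8}.
\]
Below, $\ell_0$ is a large number. Constants $C$ may depend on $\Omega,\omega,D,g,\theta$, but not on $\ell$ or $\ell_0$.

\begin{lemma}\label{lem:pred}
If $\ell_0$ is large enough, the following holds for all $\ell\ge\ell_0$ and $t\ge0$.
\begin{enumerate}
\item If $\|y\|<e^{2\ell/\eta}$, the prediction from $(t,y)$ exists on $[t,t+T]$. The prediction, the difference of two such predictions, the solutions of the linearized equation and the time-reversed adjoint all solve systems of the form \eqref{eq:lin}.
\item If $v\in H_0^1$ and $\|v\|\le e^{3\ell/\eta}$, then $|\la g(t,v),v\ra|\le\frac12\cE(v)+C\ell^{3/2}\|v\|^2$.
\item On the set $\|y\|<e^{2\ell/\eta}$, the quantities $\|z\|^2$ and $p$ are continuous in $(t,\ell,y)$ and locally Lipschitz in $(\ell,y)$.
\end{enumerate}
If $g_y$ is bounded, the restrictions on $\|y\|$ and $\|v\|$ can be dropped.
\end{lemma}

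\begin{proof}
(1) We shift $t$ to zero and put
\[
 \varrho(s)=s^{-d/4}e^{3\ell/\eta},\qquad M(s)=C_\delta+\delta\log^{3/2}(1+\varrho(s)),\qquad\delta^2=\eta^3/1024.
\]
Since $\log(1+\varrho(s))\le4\ell/\eta+\frac d4\log(1/s)$, we have
\[
 \int_0^TM^2\,ds\le512\,\delta^2\eta^{-3}\ell^2+C\le\ell^2.
\]
Compose $g(s,\cdot)$ with the projection of $\RR^N$ onto the ball of radius $\varrho(s)$. The new nonlinearity has Lipschitz constant $M(s)$. Its solution therefore exists on $[0,T]$ and satisfies \eqref{eq:lin}. By \eqref{eq:sup} this solution is bounded by $\varrho(s)$, so it is the prediction. All potentials in the statement are averages of $g_y$ or $g_y^\top$ over points of this ball.

(2) Write $v=\|v\|v_0$. Then $\log^{3/2}(1+|v|)\le C(\ell^{3/2}+|v_0|^{2/d})$, and the Gagliardo--Nirenberg inequality gives $\int|v_0|^{2+2/d}\le C\|\nabla v_0\|$. Hence
\[
 |\la g(t,v),v\ra|\le C\ell^{3/2}\|v\|^2+C\|v\|\|\nabla v\|,
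\]
and Young's inequality applies.

(3) Predictions are Lipschitz in $y$ by (1). As $g_{yy}$ is bounded, so are the potentials $a=g_y(s,\hat y(s))$ in $L^2(\Omega)$. By \eqref{eq:sup}, $z$ and $\hat p$ are locally uniformly bounded in $L^\infty$. The energy estimate for the difference of two adjoints then shows that $p$ is locally Lipschitz in $y$.

For the dependence on $\ell$, let $w$ solve the linearized equation with $w(t)=v$. Then $\la p,v\ra$ is the value of $\la\hat y(s),w(s)\ra$ at $s=t+T$. The derivative of this expression in $s$ is
\[
 -2\sum_iD_i\la\nabla\hat y_i,\nabla w_i\ra+\la g(s,\hat y),w\ra+\la\hat y,aw\ra.
\]
By \eqref{eq:smooth} and \eqref{eq:sup} it is bounded by a locally uniform multiple of $\|v\|$. Similarly, the derivative of $\|\hat y(s)\|^2$ is locally bounded. Continuity in $t$ follows, after shifting time, from dominated convergence and Gronwall's lemma.

If $g_y$ is bounded, one can take $M$ constant, and (2) is immediate.
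\end{proof}

\section{The SAC feedback for semilinear systems}\label{sec:feedback}

The stage cost does not bound $\|y\|$, because the prediction is smoothing. We therefore work with
\begin{equation}\label{eq:V}
 V_\ell(t,y)=\|z\|^2+\eps^2\|y\|^2,\qquad\eps=e^{-\kappa\ell}.
\end{equation}
By \eqref{eq:energy}, $\eps\|y\|\le V_\ell^{1/2}\le e^\ell\|y\|$. For a \emph{level} $\sigma\in\RR$ we choose the SAC parameters
\begin{equation}\label{eq:param}
 T=1/\ell,\qquad\alpha_d=-\ell^2e^{2\sigma},\qquad R=e^{2\sigma-2(\kappa-1)\ell},
\end{equation}
and denote the action \eqref{eq:action} by $U_\ell(\sigma,p)$. For every $p\in H$,
\begin{equation}\label{eq:Ubound}
 \|U_\ell(\sigma,p)\|\le\frac{|\alpha_d|}{2\sqrt R}\le e^{\sigma+\kappa\ell}.
\end{equation}

\subsection{Fixed horizons}

The basic decay estimate allows for an inexact adjoint $\bar p$ and for a disturbance $\zeta$.

\begin{proposition}\label{prop:decay}
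Let $\ell\ge\ell_0$ with $\ell_0$ large enough, and let $y$ solve \eqref{eq:forced} with $F\in C(H)$. Suppose that at a time $t>t_0$ we have $\|y(t)\|<e^{2\ell/\eta}$ and $F(t)=U_\ell(\sigma,\bar p)+\zeta$, where
\[
 \tfrac12e^{2\sigma}\le V_\ell(t,y(t))\le2e^{2\sigma},\qquad\|\bar p-p\|\le\eps e^\sigma,\qquad\|\zeta\|\le e^{\sigma-\ell}.
\]
Then $\frac d{dt}V_\ell(t,y(t))\le-\frac14\ell^2V_\ell(t,y(t))$ at this time.
\end{proposition}

\begin{proof}
Write $V=V_\ell(t,y(t))$ and $u=U_\ell(\sigma,\bar p)$. Lemma~\ref{lem:identity}, the energy identity for $y$ and Lemma~\ref{lem:pred}(2) give
\[
 \tfrac12\dot V\le-\Big[\tfrac12\eps^2\cE(y)+\tfrac12\cE(z)-\la\bar p,u\ra\Big]+C\ell^{3/2}V+\la p-\bar p+\eps^2y,u\ra+\la p+\eps^2y,\zeta\ra.
\]
The last two terms are at most $CV$, by \eqref{eq:Ubound} and $\|p\|\le e^{\sqrt\ell}\|z\|$. The three terms in the bracket are nonnegative. We show that one of them is at least $\ell^2V/4$.

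If $\eps^2\|y\|^2\ge V/2$, then $\|z\|\le\eps\|y\|\le e^{-3\ell}\|y\|$. The upper bound in \eqref{eq:freq}, applied to the prediction, forces $\cE(y)\ge\ell^2\|y\|^2$. So the first term is large enough.

Otherwise $\|z\|^2\ge V/2$. If $\cE(z)\ge\ell^2\|z\|^2$, the second term is large enough.

In the remaining case, Proposition~\ref{prop:obs} applies to the time-reversed adjoint. It gives
\[
 \|\bar p\|_\omega\ge e^{-(\kappa-2)\ell}\|z\|-\eps e^\sigma\ge(\tfrac12e^\ell-e^{-\ell})\sqrt R\ge\sqrt R.
\]
Hence $-\la\bar p,u\ra\ge|\alpha_d|/2\ge\ell^2V/4$.

In all cases $\frac12\dot V\le-\frac14\ell^2V+C\ell^{3/2}V\le-\frac18\ell^2V$.
\end{proof}

\begin{corollary}\label{cor:fixed}
Fix $\ell\ge\ell_0$ and apply SAC continuously with the parameters \eqref{eq:param}, where $e^{2\sigma}=V_\ell(t,y)$, and with $u=0$ at $y=0$. If $\|y_0\|\le e^{\ell/\eta}$, the closed loop has a unique global solution, and
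\[
 \|y(t)\|+\|u(t)\|\le2e^{(\kappa+1)\ell}e^{-\ell^2(t-t_0)/8}\|y_0\|.
\]
If $g_y$ is bounded, this holds for all $y_0\in H$.
\end{corollary}

\begin{proof}
The feedback is continuous, and it is locally Lipschitz for $y\ne0$. Both $\|y\|$ and $\|u\|$ are at most $e^{\kappa\ell}V_\ell^{1/2}$. Proposition~\ref{prop:decay} gives the estimate as long as $\|y\|<e^{2\ell/\eta}$. The estimate keeps this condition true, since $\kappa+1<1/\eta$. It also shows that no solution leaves zero. For bounded $g_y$, the condition on $\|y\|$ is not needed in Lemma~\ref{lem:pred}, and hence not in Proposition~\ref{prop:decay}.
\end{proof}

Thus the decay $e^{C\sqrt\lambda}e^{-\lambda t}$, known for linear equations from \cite{X,XXZ}, holds for SAC from all initial states whenever $g_y$ is bounded.

\subsection{State-dependent horizons}

We now shorten the horizon for large states, so that the prediction does not blow up. We also shorten it for small states, so that zero is reached in finite time. Put
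\[
 \ell(\sigma)=\sqrt{\ell_0^2+\eta^2\sigma^2}.
\]
Since $|\ell'|\le\eta$, both $\sigma+\kappa\ell(\sigma)$ and $\sigma-\ell(\sigma)$ are increasing bijections of $\RR$. From $\ell\le\ell_0+\eta|\sigma|$ and $(\kappa+2)\eta\le\theta$ we obtain, treating $\sigma\ge0$ and $\sigma\le0$ separately,
\begin{equation}\label{eq:Psi}
 2e^{\sigma+\kappa\ell(\sigma)}\le\Psi\big(e^{\sigma-\ell(\sigma)}\big),\qquad
 \Psi(s):=2e^{(\kappa+2)\ell_0}\big(s^{1-\theta}+s^{1+\theta}\big).
\end{equation}
We call $\sigma$ \emph{admissible} for $y\ne0$ if $\|y\|<2e^{\sigma+\kappa\ell(\sigma)}$. The admissible levels form a half-line $(\sigma_-,\infty)$. On it $\|y\|<e^{2\ell(\sigma)/\eta}$, so $V_{\ell(\sigma)}(t,y)$ is defined.

\begin{lemma}\label{lem:level}
Let $\ell_0$ be large enough. For $t\ge0$ and $y\ne0$ there is exactly one admissible $\sigma=\sigma(t,y)$ with
\begin{equation}\label{eq:level}
 V_{\ell(\sigma)}(t,y)=e^{2\sigma}.
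\end{equation}
It is continuous in $(t,y)$, locally Lipschitz in $y$, and satisfies
\begin{equation}\label{eq:size}
 e^{\sigma-\ell(\sigma)}\le\|y\|\le e^{\sigma+\kappa\ell(\sigma)}.
\end{equation}
Moreover, for admissible $\sigma'$ and $\gamma\ge0$,
\begin{equation}\label{eq:drop}
 V_{\ell(\sigma')}(t,y)\le e^{2\sigma'-\gamma}\quad\Longrightarrow\quad\sigma(t,y)\le\sigma'-\gamma/3.
\end{equation}
\end{lemma}

\begin{proof}
We have $\log(\|y\|/\|z\|)\le\kappa\ell+\eps\|y\|/\|z\|$. The lower bound in \eqref{eq:freq} therefore gives
\[
 \cE(z)\le(\kappa+\tfrac32)\ell^2\|z\|^2+\ell\eps\|y\|\|z\|\le(\kappa+2)\ell^2V_\ell.
\]
Together with Lemma~\ref{lem:pred}(2) we obtain
\[
 \tfrac12|\partial_\ell V_\ell|=\Big|\ell^{-2}\big(\cE(z)-\la g(t+T,z),z\ra\big)-\kappa\eps^2\|y\|^2\Big|\le(3\kappa+4)V_\ell.
\]
By the choice of $\eta$, the function $\sigma\mapsto\frac12\log V_{\ell(\sigma)}(t,y)-\sigma$ has its derivative in $[-\frac32,-\frac12]$. It is positive near $\sigma_-$, because $\eps\|y\|e^{-\sigma}\to2$ there. So it has exactly one zero, and \eqref{eq:drop} holds. The regularity of this zero follows from the bound on the derivative and Lemma~\ref{lem:pred}(3). Finally, \eqref{eq:size} restates the bounds following \eqref{eq:V}.
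\end{proof}

We set $\sigma(t,0)=-\infty$ and define the SAC feedback by
\begin{equation}\label{eq:K}
 K(t,y)=U_{\ell(\sigma)}(\sigma,p)\quad\text{with }\sigma=\sigma(t,y),\qquad K(t,0)=0.
\end{equation}
All candidate horizons in the scalar equation \eqref{eq:level} refer to the same uncontrolled trajectory. An evaluation of $K$ thus still takes one forward and one adjoint solve.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $T_*>0$ and $\theta\in(0,1)$. For all sufficiently large $\ell_0$ the following statements are true.
\begin{enumerate}
\item The feedback $K\colon[0,\infty)\times H\to H$ is continuous, and locally Lipschitz in $y$ for $y\ne0$. It is independent of $t$ if $g$ is.
\item For all $t_0\ge0$ and $y_0\in H$, the system \eqref{eq:sys} with $u=K(t,y)$ has a unique global solution. With $\Psi$ from \eqref{eq:Psi}, it satisfies
\[
 \|y(t)\|+\|u(t)\|\le\Psi(\|y_0\|)\quad\text{for }t\ge t_0,\qquad y(t)=0\quad\text{for }t\ge t_0+T_*.
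\]
\item Let a disturbance $\zeta\in C([t_0,\infty);H)$ with $\|\zeta(t)\|\le\bar\zeta$ be added to the right-hand side of the closed loop. Then every solution satisfies $\|y(t)\|\le\Psi(\max\{\|y_0\|,\bar\zeta\})$ for $t\ge t_0$, and $\|y(t)\|\le\Psi(\bar\zeta)$ for $t\ge t_0+T_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y\ne0$, statement (1) follows from Lemmas~\ref{lem:pred} and~\ref{lem:level}. By \eqref{eq:Ubound}, \eqref{eq:size} and \eqref{eq:Psi},
\begin{equation}\label{eq:both}
 \|y\|+\|K(t,y)\|\le2e^{\sigma+\kappa\ell(\sigma)}\le\Psi(\|y\|),
\end{equation}
which gives continuity at $y=0$.

Take $\ell_0\ge24\pi/(\eta T_*)$ and define
\begin{equation}\label{eq:Theta}
 \Theta(\sigma)=\int_{-\infty}^\sigma\frac{12\,ds}{\ell(s)^2}\ <\ \frac{12\pi}{\eta\ell_0}\ \le\ \frac{T_*}2.
\end{equation}
Let $y$ solve the closed loop, with or without disturbance, and write $\sigma(t)=\sigma(t,y(t))$. By \eqref{eq:size}, $\Theta(\sigma(t))$ is continuous also where $y(t)=0$.

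Consider a time $t>t_0$ with $y(t)\ne0$ and $\|\zeta(t)\|\le e^{\sigma(t)-\ell}$, where $\ell=\ell(\sigma(t))$. Proposition~\ref{prop:decay}, applied with this frozen $\ell$, gives
\[
 V_\ell(t+\tau,y(t+\tau))\le\exp\big(2\sigma(t)-\ell^2\tau/4+o(\tau)\big)\qquad\text{as }\tau\downarrow0.
\]
By \eqref{eq:drop}, $\sigma(t+\tau)\le\sigma(t)-\ell^2\tau/12+o(\tau)$. At such times the upper right Dini derivative therefore satisfies
\begin{equation}\label{eq:Dini}
 D^+\Theta(\sigma(t))\le-1.
\end{equation}

For (2), the solution exists and is unique as long as it stays bounded and nonzero. By \eqref{eq:Dini} its level decreases, so \eqref{eq:both} gives the stated bound on $y$ and $u$. Since both are bounded, $y$ extends continuously to any finite endpoint, and it can be continued if it is nonzero there. By \eqref{eq:Theta} and \eqref{eq:Dini} it reaches zero before $t_0+T_*$. The continuation by zero is a solution. It is the only one, because $\Theta(\sigma(t))$ decreases whenever it is positive.

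For (3), we may assume $\bar\zeta>0$ and define $\bar\sigma$ by $e^{\bar\sigma-\ell(\bar\sigma)}=\bar\zeta$. Then \eqref{eq:Dini} holds whenever $\sigma(t)\ge\bar\sigma$. Hence $\sigma(t)\le\max\{\sigma(t_0),\bar\sigma\}$ for all $t$, and $\sigma(t)\le\bar\sigma$ for $t\ge t_0+T_*$. The bounds follow from \eqref{eq:size} and \eqref{eq:Psi}.
\end{proof}

In particular, the theorem applies to the unstable heat equation $y_t=y_{xx}+\mu y+\chi_\omega u$ of \cite{BHS}, for every $\mu$ and every subinterval $\omega$. It also yields path following.

\begin{corollary}\label{cor:path}
Let Assumption~\ref{ass} hold. Let $y_d$ be a solution of \eqref{eq:sys} with control $u_d\in L^2_{\rm loc}([0,\infty);H)$, and suppose that $y_d$ is bounded and continuous on $[0,\infty)\times\Omega$. For every $T_*>0$ there is a SAC feedback $u=u_d+K(t,y-y_d)$ such that the conclusions of Theorem~\ref{thm:main}(2) and (3) hold for $y-y_d$ and $u-u_d$. In particular, without disturbance, $y(t)=y_d(t)$ for $t\ge t_0+T_*$ and all $y_0\in H$.
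\end{corollary}

\begin{proof}
The error $y-y_d$ solves \eqref{eq:sys} with the nonlinearity $v\mapsto g(t,x,y_d+v)-g(t,x,y_d)$. This nonlinearity satisfies Assumption~\ref{ass}.
\end{proof}

\subsection{Action duration}

In an implementation, the state is measured at sampling times $t_k$, and each action is held for a positive duration. With $\sigma_k=\sigma(t_k,y(t_k))$, $\ell_k=\ell(\sigma_k)$ and a constant $\kappa_1$, we set
\begin{equation}\label{eq:sampled}
 \bar\lambda_k=e^{-\kappa_1\ell_k},\qquad t_{k+1}=t_k+\bar\lambda_k,\qquad u(t)=K(t_k,y(t_k))\quad\text{on }[t_k,t_{k+1}).
\end{equation}
The control is switched off at the first sampling time with $y(t_k)=0$, or at $\lim t_k$ if there is no such time.

\begin{theorem}\label{thm:sampled}
In the setting of Theorem~\ref{thm:main}, let $\kappa_1$ be sufficiently large. Then, for all $t_0\ge0$ and $y_0\in H$, the solution of \eqref{eq:sys} with the control \eqref{eq:sampled} is global. It satisfies $\|y(t)\|+\|u(t)\|\le\Psi(\|y_0\|)$ for $t\ge t_0$, and $y(t)=0$ for $t\ge t_0+T_*$. The sampling times can accumulate only at a time at which $y=0$.
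\end{theorem}

\begin{proof}
We consider one step, freeze $\sigma=\sigma_k$ and $\ell=\ell_k$, and let $t=t_k+\lambda$ with $0\le\lambda\le\bar\lambda_k\le T/2$. The notation $X\lesssim Y$ means $X\le e^{C\ell}Y$ with $C$ independent of $\kappa_1$.

At time $t_k$, both $\|y\|$ and $\|u\|$ are at most $e^{\sigma+\kappa\ell}$. By Lemma~\ref{lem:pred}(2), as long as $\|y\|\le e^{3\ell/\eta}$,
\[
 \tfrac d{dt}\|y\|^2+\cE(y)\le C\ell^{3/2}\|y\|^2+2\|u\|\|y\|.
\]
For large $\kappa_1$, the solution therefore exists on the whole step, with $\|y\|<2e^{\sigma+\kappa\ell}<e^{2\ell/\eta}$ and $\int\cE(y)\lesssim1$. The embedding into $L^{2+4/d}_{t,x}$ gives $\|g(\cdot,y)\|_{L^2_{t,x}}\lesssim1$ on the step.

Let $\hat y_0,z_0,\hat p_0$ belong to the prediction from $(t_k,y(t_k))$, and $\hat y_1,z_1,\hat p_1$ to the one from $(t,y(t))$, both with horizon $T=1/\ell$. The last bound holds for $\hat y_0$ too, so Duhamel's formula gives $\|y(t)-\hat y_0(t)\|\lesssim\sqrt\lambda$. On $[t,t_k+T]$, the potential of $\hat y_1-\hat y_0$ is bounded by $M(s-t)$, with the decreasing function $M$ from the proof of Lemma~\ref{lem:pred}. Hence
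\[
 \|\hat y_1-\hat y_0\|\lesssim\sqrt\lambda\qquad\text{on }[t,t_k+T].
\]
By \eqref{eq:smooth}, $\|z_1-\hat y_1(t_k+T)\|\lesssim\sqrt\lambda$, and so $\|z_1-z_0\|\lesssim\sqrt\lambda$.

By \eqref{eq:smooth} and \eqref{eq:sup}, $\cE(z_i)+\|z_i\|_{L^\infty}\lesssim1$. Then \eqref{eq:energy} and \eqref{eq:sup} show that
\[
 \|\hat p_i(s)\|_{L^\infty}\lesssim1,\qquad\|\hat p_i(s)-\hat p_i(s')\|\lesssim|s-s'|^{1/2}.
\]
In particular $\|\hat p_1-\hat p_0\|\lesssim\sqrt\lambda$ at time $t_k+T$. On $[t,t_k+T]$ this difference solves the adjoint equation along $\hat y_1$, with the source $(g_y(s,\hat y_1)-g_y(s,\hat y_0))^\top\hat p_0$ of norm $\lesssim\sqrt\lambda$. Altogether,
\[
 \|\hat p_1(t)-\hat p_0(t_k)\|\le e^{C\ell}\sqrt\lambda\le e^{-\kappa\ell-\ell/\eta}\le\eps e^\sigma
\]
if $\kappa_1$ is large.

Proposition~\ref{prop:decay} now applies with $\bar p=\hat p_0(t_k)$ at all interior times of the step at which $\frac12e^{2\sigma}\le V_\ell\le2e^{2\sigma}$. We have $V_\ell=e^{2\sigma}$ at $t_k$, and we may assume $\ell^2\bar\lambda_k\le1$. Hence $V_\ell(t,y(t))\le e^{2\sigma-\ell^2\lambda/4}$ on the step, and \eqref{eq:drop} gives
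\begin{equation}\label{eq:step}
 \sigma(t,y(t))\le\sigma_k-\ell_k^2(t-t_k)/12\qquad\text{on }[t_k,t_{k+1}].
\end{equation}
With \eqref{eq:Ubound}, \eqref{eq:size} and \eqref{eq:Psi} this proves the bound on $y$ and $u$.

On $[\sigma_k-1,\sigma_k]$ we have $\ell(\cdot)^2\le2\ell_k^2$. So \eqref{eq:step} implies $\Theta(\sigma_k)-\Theta(\sigma_{k+1})\ge\bar\lambda_k/2$, and $\sum_k\bar\lambda_k\le T_*$ by \eqref{eq:Theta}. If there are infinitely many steps, then $\bar\lambda_k\to0$, and therefore $\sigma_k\to-\infty$. By \eqref{eq:step} and \eqref{eq:size}, $y(t)\to0$ as $t\uparrow\lim t_k$.
\end{proof}

\section{Optimality of the growth exponent}\label{sec:sharp}

It remains to see that the exponent in Assumption~\ref{ass} is not a limitation of SAC. We use the test function argument of \cite{FCZ} with a complex-valued test function. It is built by alternating angular frequencies, following Meshkov \cite{M}. Meshkov's construction was used in \cite{DZZ} to show that the observability constant for linear systems with potentials is optimal.

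\begin{lemma}\label{lem:phi}
Let $d\ge2$ and $q>3/2$, and let $B\subset\RR^d$ be a ball. There is a nonzero $\phi\in C_c^\infty(B;\mathbb C)$ with $|\phi|\le1$ and
\begin{equation}\label{eq:phi}
 |\Delta\phi|\le C|\phi|\log^q(e/|\phi|),
\end{equation}
where the right-hand side is zero at the zeros of $\phi$.
\end{lemma}

\begin{proof}
Let first $d=2$. In the unit disc write $x=e^{s+i\vartheta}$ with $s<0$, and put
\[
 \beta=q-\tfrac32,\quad\tau=(-s)^{-1/\beta},\quad\psi=\tau^2,\quad n_j=(-1)^j\big\lceil\tfrac2\beta j^{2+\beta}\big\rceil,\quad m_j=n_{j+1}-n_j.
\]
Then $\tau'=\tau^{1+\beta}/\beta$, $\psi'=2\tau^{2+\beta}/\beta$ and $m_j^2\asymp j^{2q+1}$.

Choose smooth functions $\gamma,\gamma_0$ on $[0,1]$. The function $\gamma$ is nondecreasing, equals $0$ near $0$ and $1$ near $1$, and has $\gamma(\frac12)=\frac12$ and $\gamma'(\frac12)>0$. The function $\gamma_0$ vanishes near both endpoints, and $\gamma_0(\frac12)=1$. For $(\xi,\varphi)\in[0,1]\times\RR/2\pi\mathbb Z$ define
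\[
 Q=1-\gamma(\xi)+\gamma(\xi)e^{i\varphi},\qquad P=\gamma_0(\xi)(1+\cos\varphi).
\]
The only zero of $Q$ is $o=(\frac12,\pi)$, and the real differential of $Q$ at $o$ is invertible. So every $C^1$ function $f$ with $f(o)=0$ satisfies
\begin{equation}\label{eq:div}
 |f|\le C\|f\|_{C^1}|Q|.
\end{equation}

On the ring $j\le\tau\le j+1$ we set $\phi=e^{-\psi+in_j\vartheta}W_j(\tau-j,m_j\vartheta)$, where $W_j=Q+c_jP$. These pieces fit together smoothly. We have $e^{2s}\Delta\phi=e^{-\psi+in_j\vartheta}L_jW_j$ with
\[
 L_j=\psi'^2-\psi''+(\tau''-2\psi'\tau')\partial_\xi+\tau'^2\partial_\xi^2+(in_j+m_j\partial_\varphi)^2.
\]
The last term maps $Q$ to $-n_j^2(1-\gamma)-n_{j+1}^2\gamma e^{i\varphi}$. As functions of $\xi=\tau-j$, the quantities $\psi'^2-n_j^2$, $\psi'^2-n_{j+1}^2$, $\psi''$, $\tau''$, $\psi'\tau'$ and $\tau'^2$ are $O(j^{2q})$ in $C^1$. Hence
\[
 \|L_jQ\|_{C^1}\le Cj^{2q},\qquad\|L_jP\|_{C^1}\le Cj^{2q+1},\qquad(L_jP)(o)=m_j^2.
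\]
Take $c_j=-(L_jQ)(o)/m_j^2=O(1/j)$. Applying \eqref{eq:div} to $L_jW_j$ and to $P$, we find for $j\ge j_0$ that
\[
 |L_jW_j|\le Cj^{2q}|Q|,\qquad\tfrac12|Q|\le|W_j|\le2.
\]
Since $|\phi|\le2e^{-j^2}$ on the ring, \eqref{eq:phi} holds there with $C$ independent of $j$.

Each derivative of $\phi$ is bounded by a power of $\tau$ times $e^{-\tau^2}$. So $\phi$ extends smoothly by zero to $|x|\ge1$. In the disc $\tau\le j_0$ we put $\phi=\rho(|x|)e^{in_{j_0}\vartheta}$. Here $\rho$ is smooth with values in $(0,1]$ for $x\neq0$, equals $|x|^{|n_{j_0}|}$ near the origin, and equals $e^{-\psi}$ near $\tau=j_0$. In this disc $|\Delta\phi|\le C|\phi|$.

For $d\ge3$ let $r=|(x_1,\dots,x_{d-1})|$ and take $r^{-(d-2)/2}\phi(r-2,x_d)$. This function is supported in $1\le r\le3$, and its Laplacian is $r^{-(d-2)/2}(\Delta\phi+cr^{-2}\phi)$ with a constant $c$. Finally, a dilation and a translation move the support into $B$.
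\end{proof}

\begin{proposition}\label{prop:sharp}
Let $d\ge2$, $N=2$, $D=I$ and $q>3/2$, and let $\Omega\setminus\overline\omega$ be nonempty. There is a smooth $g=g(x,y)$ with $g(x,0)=0$, bounded $g_{yy}$ and $|g_y|\le C\log^q(e+|y|)$ that has the following property. For every $T_*>0$ there is a smooth $y_0$ such that, for every control $u\in L^2(0,T_*;H)$, the solution of \eqref{eq:sys} with $t_0=0$ blows up before $T_*$.
\end{proposition}

\begin{proof}
Take $\phi$ from Lemma~\ref{lem:phi} for a ball in $\Omega\setminus\overline\omega$ and an exponent $q'\in(3/2,q)$. Identify $\mathbb C$ with $\RR^2$, and put
\[
 s=\sqrt{1+|y|^2},\qquad h(s)=(s-1)\log^q(e+s),\qquad g(x,y)=h(s)\,\frac{s^2\phi(x)}{\sqrt{1+s^4|\phi(x)|^2}}.
\]
The $k$th derivative of the fraction with respect to $s$ is $O(s^{-k})$, uniformly in $x$. This gives the bounds on $g_y$ and $g_{yy}$. We claim that
\begin{equation}\label{eq:point}
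 g(x,y)\cdot\phi+y\cdot\Delta\phi\ge\tfrac12h(s)|\phi|-C.
\end{equation}
If $s^2|\phi|\le1$, then $g\cdot\phi\ge0$, while $h(s)|\phi|$ and $|y||\Delta\phi|\le C|\phi|^{1/2}\log^{q'}(e/|\phi|)$ are bounded. If $s^2|\phi|\ge1$, then $g\cdot\phi\ge h(s)|\phi|/\sqrt2$ and
\[
 |y||\Delta\phi|\le Cs|\phi|\log^{q'}(es^2)\le\tfrac15h(s)|\phi|+C.
\]
This proves \eqref{eq:point}.

Let $m(t)=\int y(t)\cdot\phi\,dx\big/\int|\phi|\,dx$. The control vanishes on the support of $\phi$, and $h$ is convex and increasing on $[1,\infty)$. By \eqref{eq:point} and Jensen's inequality, $\dot m\ge\frac12h(m)-C\ge\frac14h(m)$ once $m$ is large. For large $m(0)$ the existence time is thus at most $4\int_{m(0)}^\infty ds/h(s)$. This is less than $T_*$ if $y_0$ is a sufficiently large multiple of $\phi$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For the parabolic systems considered here, giving up the optimization in each stage costs nothing in terms of the admissible logarithmic growth exponent. Below $3/2$, SAC stabilizes globally, in any prescribed time and from any open set. Above $3/2$, there are systems for which no control prevents blow-up.

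The results have limits. The constant $\kappa$ comes from a unique continuation argument and is likely to be very pessimistic, and we report no numerical experiments. The proof uses a terminal cost on the whole domain and a control in every component. A running cost would add a source term to \eqref{eq:adjoint}, to which Proposition~\ref{prop:obs} does not apply. The example of Section~\ref{sec:sharp} says nothing about scalar equations, about $d=1$, or about nonlinearities independent of $x$. Boundary control, partial observation and systems with fewer controls than components are natural next questions for the global analysis of SAC.

\end{document}
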